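# A SHORT PROOF OF WEAK CONVERGENCE FOR A SPLITTING ALGORITHM IN A UNIFORMLY CONVEX AND 2-UNIFORMLY SMOOTH BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Yuan's weak convergence theorem for a splitting algorithm in a uniformly convex and 2-uniformly smooth Banach space, under the original parameter restrictions and the assumption that a solution exists. A single descent estimate shows both that the weak cluster points of the iterates are solutions and that they coincide. No demiclosedness principle, Kadec–Klee lemma or gauge-function inequality is invoked.

## 1. INTRODUCTION

In what follows, $B$ is a real, reflexive and smooth Banach space, and $C$ is a nonempty closed convex subset of $B$. The normalized duality mapping $j:B\to B^*$ is determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $\omega_w(x_n)$ is the set of weak limits of subsequences of $\{x_n\}$.

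A mapping $U:C\to B$ is *nonexpansive* if $\|Ux-Uy\|\le\|x-y\|$ for all $x,y\in C$. Its fixed points form the set $Fix(U)$. A *retraction* onto $C$ is a mapping $Proj_C^B:B\to C$ that fixes every point of $C$. A mapping $A:C\to B$ is *inverse-strongly accretive* with constant $c>0$ if
$$\langle Ax-Ay,j(x-y)\rangle\ge c\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
A mapping $T:C\to B$ is a *$\kappa$-strict pseudocontraction* if $I-T$ has this property with $c=\kappa$.

An operator $M:Dom(M)\subset B\to2^B$ is *accretive* if
$$\|x-y\|\le\|x-y+s(x'-y')\|,\quad\forall s>0,\ x'\in Mx,\ y'\in My,\tag{1.1}$$
and *$m$-accretive* if, in addition, $I+sM$ is onto for every $s>0$. In that case (1.1) says that the resolvent $(I+sM)^{-1}$ is single-valued and nonexpansive on $B$.

The problem considered here is to find a point of
$$Fix(T)\cap(S+M)^{-1}(0),$$
where $T$ is a strict pseudocontraction, $S$ is inverse-strongly accretive and $M$ is $m$-accretive. Weakly convergent methods for related problems with accretive operators were studied by Aoyama, Iiduka and Takahashi [1] and by López, Martín-Márquez, Wang and Xu [8]. Yuan [13] averaged a forward-backward step with a Mann step and obtained weak convergence when $B$ is uniformly convex and 2-uniformly smooth.

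Such a space need not satisfy Opial's condition, and the usual argument then rests on two separate results. Browder's demiclosedness principle [2] shows that weak cluster points are solutions. Reich's argument [9], or its extension by García Falset, Kaczor, Kuczumow and Reich [6] to spaces whose dual has the Kadec–Klee property, shows that there is only one. Yuan's proof follows this route. It also uses Zhou's demiclosedness theorem for strict pseudocontractions [14] and the gauge-function inequalities of Bruck [3] and Xu [12].

The purpose of this paper is to obtain both conclusions from one observation (Lemma 2.3): if $u$ is a weak cluster point of a bounded sequence $\{x_n\}$, then a short step from $y\ne u$ towards a suitable $x_n$ reduces the distance to $u$. Taking for $y$ the approximate solutions nearest to $u$ shows that $u$ is a solution. Taking for $y$ a second cluster point gives uniqueness. Apart from the definitions, the proof uses only the weak sequential compactness of closed balls and the weak lower semicontinuity of the norm.

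Section 2 proves three short lemmas. Section 3 contains the proof of Yuan's theorem, an account of the ideas taken from earlier work, and two consequences.

## 2. PRELIMINARIES

The space $B$ is *uniformly convex* if to each $\varepsilon>0$ there corresponds $\delta>0$ such that $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\varepsilon$ imply $\|x+y\|\le2(1-\delta)$. It is *2-uniformly smooth with smooth constant $\Upsilon$* if
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+2\Upsilon^2\|y\|^2,\quad\forall x,y\in B.\tag{2.1}$$
This is the inequality that specifies $\Upsilon$ in [13]; in a Hilbert space, $\Upsilon^2=1/2$. Some authors define the constant by $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\Upsilon^2\|y\|^2$ instead. That convention is covered too, since subtracting the subgradient inequality $\|x-y\|^2\ge\|x\|^2-2\langle y,j(x)\rangle$ gives (2.1).

The first two lemmas are known. The first is a sequential form of uniform convexity (cf. Schu [10]), and the second is the qualitative content of Bruck's inequality [3]. In these forms they follow directly from the definition.

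**Lemma 2.1.** *Let $B$ be uniformly convex. Let $\|a_n\|,\|b_n\|\le r_n$, where $\{r_n\}$ is bounded, and let $t_n\in[\theta,1-\theta]$ for some $\theta>0$. If $r_n-\|t_na_n+(1-t_n)b_n\|\to0$, then $a_n-b_n\to0$.*

*Proof.* Fix $\varepsilon>0$ and $R>\sup_n r_n$, and let $\delta$ correspond to $\varepsilon/R$. If $\|a_n-b_n\|\ge\varepsilon$, then $r_n\ge\varepsilon/2$ and $\|a_n+b_n\|\le2(1-\delta)r_n$, so
$$\|t_na_n+(1-t_n)b_n\|\le\theta\|a_n+b_n\|+(t_n-\theta)r_n+(1-t_n-\theta)r_n\le r_n-\theta\delta\varepsilon.$$
This can hold for only finitely many $n$. $\square$

**Lemma 2.2.** *Let $B$ be uniformly convex and let $U_k:C\to B$ be nonexpansive mappings. Let $\{x_k\}$ and $\{y_k\}$ be bounded sequences in $C$ with $\|x_k-y_k\|-\|U_kx_k-U_ky_k\|\to0$. If $t\in(0,1)$ and $z_k=tx_k+(1-t)y_k$, then*
$$U_kz_k-\big(tU_kx_k+(1-t)U_ky_k\big)\to0.$$

*Proof.* The vectors $a_k=(U_kz_k-U_ky_k)/t$ and $b_k=(U_kx_k-U_kz_k)/(1-t)$ have norm at most $\|x_k-y_k\|$, and $ta_k+(1-t)b_k=U_kx_k-U_ky_k$. By Lemma 2.1, $t(1-t)(a_k-b_k)\to0$, which is the assertion. $\square$

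The third lemma is the descent estimate. The point $y_k$ is allowed to vary with $k$, and this is what lets the lemma serve twice.

**Lemma 2.3.** *Let $B$ satisfy (2.1). Let $\{x_n\}$ be bounded, let $u\in\omega_w(x_n)$, and suppose that $\|y_k-u\|\to d>0$. Then there are $t\in(0,1)$ and a subsequence $\{x_{n_k}\}$ such that the points $z_k=tx_{n_k}+(1-t)y_k$ satisfy*
$$\limsup_{k\to\infty}\|z_k-u\|<d.$$

*Proof.* Since $u\in\omega_w(x_n)$, we can choose $n_1<n_2<\cdots$ successively so that $\langle x_{n_k}-u,j(y_k-u)\rangle\le1/k$. Put $K=2\Upsilon^2\sup_n\|x_n-u\|^2$. Applying (2.1) to $z_k-u=(1-t)(y_k-u)+t(x_{n_k}-u)$ gives
$$\limsup_{k\to\infty}\|z_k-u\|^2\le(1-t)^2d^2+Kt^2.$$
The right-hand side is less than $d^2$ for small $t>0$. $\square$

## 3. MAIN RESULTS

**Theorem 3.1** (Yuan [13, Theorem 3.1]). *Let $B$ be uniformly convex and 2-uniformly smooth with smooth constant $\Upsilon$. Let $C\subset B$ be nonempty, closed and convex, and let $Proj_C^B$ be a nonexpansive retraction onto $C$. Let $S:C\to B$ be inverse-strongly accretive with constant $\alpha>0$, let $M:Dom(M)\subset B\to2^B$ be $m$-accretive, and let $T:C\to B$ be a $\kappa$-strict pseudocontraction. Suppose that*
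$$F:=Fix(T)\cap(S+M)^{-1}(0)\ne\emptyset.$$
*Starting from $x_0\in C$, define*
$$x_{n+1}=Proj_C^B\Big((1-\alpha_n)(I+\lambda_nM)^{-1}(x_n-\lambda_nSx_n)+\alpha_n\big((1-\beta_n)x_n+\beta_nTx_n\big)\Big),$$
*where $\alpha_n,\beta_n\in(0,1)$ and, for some constants $\lambda,\lambda',\sigma,\sigma',\beta$,*
$$0<\lambda\le\lambda_n\le\lambda'<\frac{\alpha}{\Upsilon^2},\qquad0<\sigma\le\alpha_n\le\sigma'<1,\qquad0<\beta\le\beta_n\le\frac{\kappa}{\Upsilon^2}.$$
*Then $\{x_n\}$ converges weakly to a point of $F$.*

*Proof.* For $s>0$, put $G_s=(I+sM)^{-1}(I-sS)$ and $T_s=I-s(I-T)$. By definition,
$$\xi=G_sx\iff\frac{x-\xi}{s}-Sx\in M\xi.\tag{3.1}$$
Hence $Fix(G_s)=(S+M)^{-1}(0)$, and clearly $Fix(T_s)=Fix(T)$. So $F$ is the zero set of the residual
$$\rho(x)=\|x-G_\lambda x\|+\|x-T_\beta x\|,\quad x\in C.$$
We proceed in three steps.

**Step 1.** *The limit $\lim_n\|x_n-p\|$ exists for every $p\in F$, and $\rho(x_n)\to0$.*

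If $A$ is inverse-strongly accretive with constant $c$, then (2.1) gives
$$\|(I-sA)x-(I-sA)y\|^2\le\|x-y\|^2-2s(c-\Upsilon^2s)\|Ax-Ay\|^2.\tag{3.2}$$
Thus $G_s$ is nonexpansive for $s\le\alpha/\Upsilon^2$, and $T_s$ is nonexpansive for $s\le\kappa/\Upsilon^2$. It follows that
$$W_n=Proj_C^B\big((1-\alpha_n)G_{\lambda_n}+\alpha_nT_{\beta_n}\big)$$
is a nonexpansive self-mapping of $C$ that fixes each point of $F$. Fix $p\in F$. Since $x_{n+1}=W_nx_n$, the numbers $r_n=\|x_n-p\|$ decrease to a limit $r$. In particular, $\{x_n\}$ is bounded.

The points $\xi_n=G_{\lambda_n}x_n$ and $\eta_n=T_{\beta_n}x_n$ lie within distance $r_n$ of $p$, and
$$r_{n+1}\le\|(1-\alpha_n)(\xi_n-p)+\alpha_n(\eta_n-p)\|\le r_n.$$
Lemma 2.1 gives $\xi_n-\eta_n\to0$, and the same inequalities then give $\|\xi_n-p\|\to r$.

Put $a_n=\xi_n-p$ and $b_n=x_n-p-\lambda_n(Sx_n-Sp)$. By (3.1), $b_n-a_n\in\lambda_n(M\xi_n-Mp)$. So (1.1) with $s=\lambda_n/2$ and $s=\lambda_n$, together with (3.2), yields
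$$\|a_n\|\le\big\|\tfrac12(a_n+b_n)\big\|\quad\text{and}\quad\|a_n\|\le\|b_n\|\le r_n.$$
Since $\|a_n\|\to r$, Lemma 2.1 gives $b_n-a_n\to0$, while (3.2) gives
$$2\lambda(\alpha-\Upsilon^2\lambda')\|Sx_n-Sp\|^2\le r_n^2-\|b_n\|^2\to0.$$
Therefore $x_n-\xi_n=b_n-a_n+\lambda_n(Sx_n-Sp)\to0$, and so $x_n-\eta_n\to0$.

By (3.1) again,
$$\xi_n=(I+\lambda M)^{-1}\big(x_n-\lambda Sx_n+(1-\lambda/\lambda_n)(\xi_n-x_n)\big),$$
whence $\|\xi_n-G_\lambda x_n\|\le\|\xi_n-x_n\|$. Also $x_n-T_\beta x_n=(\beta/\beta_n)(x_n-\eta_n)$. Thus
$$\rho(x_n)\le2\|x_n-\xi_n\|+\|x_n-\eta_n\|\to0.$$

**Step 2.** *Every $u\in\omega_w(x_n)$ belongs to $F$.*

The sets $F_k=\{y\in C:\rho(y)\le1/k\}$ decrease and contain $F$, so $\operatorname{dist}(u,F_k)$ increases to a finite limit $d$. Choose $y_k\in F_k$ with $\|y_k-u\|\to d$.

Suppose that $d>0$. Lemma 2.3 provides $z_k=tx_{n_k}+(1-t)y_k$ with $\limsup_k\|z_k-u\|<d$. For $U=G_\lambda$ and for $U=T_\beta$ we have $Ux_{n_k}-x_{n_k}\to0$ and $Uy_k-y_k\to0$, so Lemma 2.2 with $U_k=U$ gives $Uz_k-z_k\to0$. Hence each $F_i$ contains $z_k$ for all large $k$. This implies $\liminf_k\|z_k-u\|\ge d$, a contradiction.

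Thus $d=0$, that is, $y_k\to u$. Since $C$ is closed and $\rho$ is continuous, $u\in F$.

**Step 3.** *Any two points $u,v\in\omega_w(x_n)$ coincide.*

Suppose that $u\ne v$. Lemma 2.3 with $y_k=v$ provides $z_k=tx_{n_k}+(1-t)v$ with $\limsup_k\|z_k-u\|<\|v-u\|$. Choose $m_k>n_k$ with $x_{m_k}\rightharpoonup v$, and put $U_k=W_{m_k-1}\cdots W_{n_k}$. This nonexpansive mapping sends $x_{n_k}$ to $x_{m_k}$, and it fixes $u$ and $v$ by Step 2. Since $\lim_n\|x_n-v\|$ exists, Lemma 2.2 gives
$$U_kz_k-\big(tx_{m_k}+(1-t)v\big)\to0.$$
Hence $U_kz_k\rightharpoonup v$, and we reach the contradiction
$$\|v-u\|\le\liminf_{k\to\infty}\|U_kz_k-u\|\le\limsup_{k\to\infty}\|z_k-u\|<\|v-u\|.$$

As $B$ is reflexive and $\{x_n\}$ is bounded, Steps 2 and 3 show that $\{x_n\}$ converges weakly to a point of $F$. $\square$

**Remark 3.2.** The statement differs from that in [13] in three small ways.

1. The retraction is not required to be sunny.
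2. The lower bound for $\alpha_n$ has its own symbol. In [13] it shares the letter $\alpha$ with the constant of $S$.
3. The condition $\lambda>0$, which is implicit in [13] and used in the proof there, is written out. It cannot be omitted. For $B=C=\mathbb R$, $M=0$, $S=T=I$, $\alpha_n=1/2$, $\lambda_n=2^{-n}$ and $x_0=1$, the iterates have a positive limit, although $F=\{0\}$.

**Remark 3.3.** Several ingredients come from earlier work. The midpoint argument in Step 1 is the one by which Bruck and Reich [4] show that firmly nonexpansive mappings are strongly nonexpansive; a gauge-function version of it appears in [13]. Applying products of the $W_n$ to a point of a segment, as in Step 3, is the method of Reich [9], also followed in [13]. For constant $y_k$, Lemma 2.3 corresponds to the differentiation of the norm in that method. The stability of approximate fixed points under convex combinations underlies the classical proofs of demiclosedness [2]. Almost nearest points and approximate fixed points are used in Hilbert spaces, to remove weak compactness from strong convergence proofs, in [5, 7].

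The simplification lies in using Lemma 2.3 with a varying point, a use we have not found in the literature. The required case of demiclosedness then follows from the two lemmas that are needed for uniqueness anyway. Step 3 is also lighter than the usual argument, because it works with one value of $t$ and one pair of subsequences. It requires neither the existence of $\lim_n\|tx_n+(1-t)v-u\|$ nor a further lemma deducing uniqueness from these limits.

The same proof covers nonexpansive mappings.

**Corollary 3.4.** *In Theorem 3.1, let $T:C\to B$ be nonexpansive instead of strictly pseudocontractive, and replace the condition on $\beta_n$ by $0<\beta\le\beta_n\le1$. Keep the other assumptions. Then $\{x_n\}$ converges weakly to a point of $F$. In particular, for $T=I$ it converges weakly to a zero of $S+M$.*

*Proof.* The assumption on $T$ and the upper bound for $\beta_n$ were used only to make $T_\beta$ and $T_{\beta_n}$ nonexpansive. These mappings are now convex combinations of $I$ and $T$, so they are again nonexpansive. $\square$

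We close with the application to equilibrium problems considered in [13]. Let $B$ be a Hilbert space. Let $f:C\times C\to\mathbb R$ be convex and lower semicontinuous in its second variable, and suppose that, for all $x,y,z\in C$,
$$f(x,x)=0,\qquad f(x,y)+f(y,x)\le0,\qquad\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y).$$
Takahashi, Takahashi and Toyoda [11] proved that the operator given by
$$A_fx=\{w\in B:\langle y-x,w\rangle\le f(x,y),\ \forall y\in C\}$$
for $x\in C$, and by $A_fx=\emptyset$ otherwise, is maximal monotone, hence $m$-accretive. Its zero set is $EP(f)=\{x\in C:f(x,y)\ge0,\ \forall y\in C\}$.

Let $T:C\to C$ be a $\kappa$-strict pseudocontraction with $Fix(T)\cap EP(f)\ne\emptyset$. Apply Theorem 3.1 with $S=0$, $M=A_f$, $\Upsilon^2=1/2$ and the metric projection onto $C$. It shows that, for $x_0\in C$, the iteration
$$x_{n+1}=(1-\alpha_n)(I+\lambda_nA_f)^{-1}x_n+\alpha_n\big((1-\beta_n)x_n+\beta_nTx_n\big)$$
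converges weakly to a point of $Fix(T)\cap EP(f)$, provided that $\alpha_n$ and $\beta_n$ are as in that theorem and $0<\lambda\le\lambda_n\le\lambda'<\infty$.
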